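# Line search methods with variable sample size and nearly optimal evaluation cost for smooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the average of $N$ sampled functions of $n$ variables. The functions may be nonconvex, their gradients are $L$-Lipschitz in mean square, and the initial gap is at most $\Delta$. Both constants are known. A value of one function costs 1 and its gradient costs $n$. Variable sample size methods of the cumulative type draw the sample once and always use its first few elements. We determine how much they can save. Let $K=L\Delta/\varepsilon^2$. A randomized line search method of this type is shown to reach an $\varepsilon$-stationary point of the sample average, with high probability, at the cost $n(N+\sqrt N K)$ up to logarithmic factors. Although the iterates are computed from the reused sample, its confidence intervals remain valid, because the iterates coincide with those of a run that uses the whole sample in every step. Two lower bounds are proved for large $K$ and for $n$ above an arbitrarily small fixed power of $K$, times a logarithm. No method, with any kind of sampling, costs less than a constant times $n(N+\sqrt N K)$. A cumulative method that never decreases its sample size costs a constant times $nNK$.

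**Key words:** sample average approximation, variable sample size, line search, nonconvex optimization, evaluation complexity, lower bounds

## 1 Introduction

We are interested in minimizing an expectation $E(F(x,\xi))$ over $x\in\mathbb R^n$, where $F$ is smooth in $x$ but need not be convex. In the sample average approximation one draws $\xi_1,\dots,\xi_N$ and solves

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=F(x,\xi_i). \tag{1}$$

Krejić and Krklec [13], building on Bastin, Cirillo and Toint [3], proposed to solve (1) by a line search that works with $\xi_1,\dots,\xi_m$ only. The size $m$ moves up or down according to the width of a confidence interval. We call such methods *cumulative*. They proved convergence to stationary points of $f$. Their experiments suggested that the strategy is much cheaper than keeping $m=N$, and that decreasing $m$ contributes to the saving. They gave no bound on the cost.

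We settle both points in the worst case sense, with the cost counted as in [13]: 1 for a value of $f_i$ and $n$ for its gradient. The aim is a point with $\|\nabla f(x)\|\le\varepsilon$. Let $L$ be the mean square Lipschitz constant of the gradients, $\Delta$ a bound on the initial gap and $K=L\Delta/\varepsilon^2$.

| Methods | Worst case cost |
|---|---|
| fixed sample, or cumulative with nondecreasing size | $\Theta(nNK)$ |
| cumulative, decreases allowed | $\tilde\Theta(n(N+\sqrt NK))$ |
| arbitrary choice of subsamples | $\tilde\Theta(n(N+\sqrt NK))$ |

The tilde hides logarithmic factors. The upper bounds hold in every dimension. The lower bounds hold when $K\ge C^q$ and $n\ge CqK^{1/q}\ln(nNK)$, where $q$ is any fixed positive integer and $C$ is an absolute constant. In this range the right to decrease the sample size is worth a factor $\min\{K,\sqrt N\}$, up to logarithms, and resampling gains at most further logarithms.

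Earlier complexity results are of two kinds. The first kind counts iterations of methods with adaptive sample size, such as the inexact restoration method in [4] and the stochastic line search in [14]. We know of no result of this kind that improves the worst case cost $nNK$ for a cumulative method on nonconvex problems. The second kind is variance reduction. It needs $O(N+\sqrt NK)$ gradients [7], with an extra logarithmic factor in [18], or $O(n(N+\sqrt NK))$ values [11]. These methods draw new random subsamples throughout the run, and their proofs rest on that.

The difficulty with a cumulative sample is that $x_k$ has been computed from $\xi_1,\dots,\xi_m$. A confidence interval built at $x_k$ from the same elements need not have its nominal coverage; this is the problem of adaptive data reuse [6]. Intervals that hold uniformly in $x$ are wider by a factor that grows with the dimension. We remove the dependence instead. Every quantity that influences the iterates is a full sample mean rounded to a randomly shifted grid. The sample size is doubled until the confidence interval determines the rounded value. The iterates then carry no information about the order of the sample, so all intervals are valid. The whole sample is needed only when a mean falls very close to a cell boundary, and the average sample size is of order $\sqrt N$. This gives a general result, Theorem 4.1, for any method that works with approximate gradients and function differences.

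Several ingredients are known. Random rounding, and its use for data reuse, come from the theory of replicable algorithms [10], and sequential versions with a smaller expected sample size appear in [9]. Sequential tests against a random threshold are used in Monte Carlo sampling [2, 12]. Reference points on several scales are used in [18].

The lower bounds use chains with flat gates [1, 5] and weakly biased components, as in the gradient lower bound of Peng, Tang and Jia [15]. Constructions on several scales in low dimension appear in [19]. Lower bounds for value oracles that are joint in dimension and accuracy were recently obtained in [16, 17], and we claim no priority for the case $N=1$.

Our results concern stationarity for (1), in exact arithmetic. We analyze a new sample size rule, not the one in [13], and report no numerical tests. If a gradient is charged 1 instead of $n$, the optimal cost of cumulative methods remains open.

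Section 2 contains the model and three elementary estimates. The algorithms are stated in Section 3 and analyzed in Section 4. Section 5 gives the lower bounds.

## 2 Preliminaries

A *method* is a possibly randomized procedure that repeatedly chooses a point $x$ and a set $I$ of indices. It receives the values $f_i(x)$, $i\in I$, at the cost $|I|$, or the gradients at the cost $n|I|$. It is *cumulative* if $I$ is always of the form $\{1,\dots,m\}$. It is *nondecreasing* if, in addition, $m$ never decreases. The norm is Euclidean, and we assume the following.

**A1** The vectors $\xi_1,\dots,\xi_N$ are independent and identically distributed.

**A2** The functions $f_i$ are continuously differentiable and, for all $x,y$,
$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .$$

**A3** The starting point satisfies $f(x_0)-\inf f\le\Delta$.

Conditions A2 and A3 do not depend on the order of the sample. By A1, a random permutation does not change the law of the sample. In Sections 2–4 we therefore fix the unordered sample. Probabilities refer to a uniformly random order and to the random numbers of the method.

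For numbers $a_1,\dots,a_N$ let $\bar a$ be their mean and $\operatorname{rms}(a_i)=(\frac1N\sum a_i^2)^{1/2}$, so that $|\bar a|\le\operatorname{rms}(a_i)$. By A2, $\nabla f$ is $L$-Lipschitz. Taylor's formula and Minkowski's inequality give the first lemma.

**Lemma 2.1.** *If A2 holds, $\|u\|=1$ and $t>0$, then*
$$\operatorname{rms}\Big(\frac{f_i(x+tu)-f_i(x)}{t}-u^T\nabla f_i(x)\Big)\le \frac{Lt}2 .$$

**Lemma 2.2.** *Let fixed numbers with $\operatorname{rms}(a_i)\le R$ be put in random order, and let $\lambda\ge1$. Let $b_m$ be the mean of the first $m$ of them, each truncated to $[-B,B]$, where $B=R\sqrt{m/\lambda}$. Then*
$$P\big(|b_m-\bar a|>3R\sqrt{\lambda/m}\,\big)\le 2e^{-\lambda}.$$

**Proof.** Since $(|a|-B)_+\le a^2/(4B)$, truncation changes the full mean by at most $\frac14R\sqrt{\lambda/m}$. Bernstein's inequality holds for sampling without replacement, because the moment generating function is at most the one for sampling with replacement [8, Theorem 4]. So with probability at least $1-2e^{-\lambda}$, $b_m$ is within $\sqrt{2R^2\lambda/m}+4B\lambda/(3m)$ of the truncated full mean. Finally, $\frac14+\sqrt2+\frac43<3$. ■

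**Lemma 2.3.** *Let $d_1,\dots,d_N\in\mathbb R^n$ satisfy $\operatorname{rms}(\|d_i\|)\le D$, and let $u$ be uniform on the unit sphere. Then*
$$P\big(\operatorname{rms}(u^Td_i)>2D\sqrt{\lambda/n}\,\big)\le\sqrt2\,e^{-\lambda}.$$

**Proof.** For a unit vector $e$, the even moments of $\sqrt n\,u^Te$ are at most those of a standard normal variable. Hence $E\exp(n(u^Te)^2/4)\le\sqrt2$. Jensen's inequality, with weights proportional to $\|d_i\|^2$, gives $E\exp(n\operatorname{rms}(u^Td_i)^2/(4D^2))\le\sqrt2$. Markov's inequality completes the proof. ■

## 3 The Algorithm

The main algorithm sees the sample only through two kinds of *requests*, with a fixed tolerance $\theta>0$. A gradient request at $x$ returns a vector $g(x)$. A difference request at $x$ with step $s$ returns a number $D(x,s)$. The answers are called *accurate* if

$$\|g(x)-\nabla f(x)\|\le\theta,\qquad |D(x,s)-f(x+s)+f(x)|\le2\theta\|s\|. \tag{2}$$

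The *length* of a sequence of requests is the sum of the distances between consecutive points $x$, plus the sum of the norms of all steps $s$. A bound $\ell$ is fixed in advance, and a run is interrupted before its length would exceed $\ell$. For a failure probability $\delta\in(0,1)$ we put

$$\lambda=\ln\frac{12\,nN(1+L\ell/\theta)}{\delta}. \tag{3}$$

**ALGORITHM 1.**

**S0** Input parameters: $x_0$, $L$, $\Delta$, $\varepsilon$ and $\delta,\eta,\beta,\gamma\in(0,1)$. Put
$$\theta=\frac{\eta(1-\eta)\gamma\varepsilon}{16},\qquad \ell=\frac{2}{\beta(1-\beta)}\Big(\frac\Delta\theta+\frac\theta L\Big),\qquad \alpha_{-1}=\frac\theta L,\qquad k=0 .$$

**S1** Request $g_k=g(x_k)$. If $\|g_k\|\le\varepsilon/2$, return $x_k$.

**S2** Using only earlier points and answers, choose a unit vector $p_k$ with $-p_k^Tg_k\ge\gamma\|g_k\|$.

**S3** Let $\alpha_k$ be the first $\alpha$ among $\alpha_{k-1}/\beta,\ \alpha_{k-1},\ \alpha_{k-1}\beta,\dots$ such that
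$$D(x_k,\alpha p_k)\le\eta\,\alpha\, p_k^Tg_k .$$

**S4** Put $x_{k+1}=x_k+\alpha_kp_k$ and $k=k+1$. Go to S1.

Step S2 admits the negative gradient, and any quasi-Newton direction that passes the angle test.

The requests are answered by Algorithm 2. Let $J$ be the least positive integer with $4^J\ge N$, and put
$$r=\frac{\theta}{2L},\qquad \tau=\frac{\theta}{4J\sqrt n},\qquad h=\frac\tau L,\qquad \partial_uf_i(x)=\frac{f_i(x+hu)-f_i(x)}h .$$
The algorithm stores points $y_0,\dots,y_J$ and vectors $G_0,\dots,G_J$. For $j<J$ the vector $G_j$ approximates $\nabla f(y_j)-\nabla f(y_{j+1})$, and $G_J$ approximates $\nabla f(y_J)$.

**ALGORITHM 2.**

**S1** Let $x$ be the point of the request. At the first request put $j=J$. Otherwise let $j$ be the largest index with $\|x-y_j\|>2^jr$; if there is none, go to S4.

**S2** Put $y_0=\dots=y_j=x$ and $G_0=\dots=G_{j-1}=0$.

**S3** If $j=J$, let $G_J$ be the forward difference gradient of $f$ at $x$ with step $h$, using the whole sample. If $j<J$, draw a uniformly random orthonormal basis. For each of its vectors $u$, obtain the coordinate $u^TG_j$ from Algorithm 3 with
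$$a_i=\partial_uf_i(x)-\partial_uf_i(y_{j+1}),\qquad R=3\cdot2^j\theta\sqrt{\lambda/n},\qquad \omega=\tau .$$

**S4** Put $g(x)=G_0+\dots+G_J$. For a gradient request, return $g(x)$.

**S5** For a difference request with $\|s\|\le r$, return $s^Tg(x)$. If $\|s\|>r$, put $u=s/\|s\|$ and let $t$ be the output of Algorithm 3 with
$$a_i=\frac{f_i(x+s)-f_i(x)}{\|s\|}-\partial_uf_i(x),\qquad R=L\|s\|,\qquad\omega=\theta .$$
Return $s^Tg(x)+t\|s\|$.

The last algorithm chooses the sample size. It evaluates $a_i$ only for $i\le m$.

**ALGORITHM 3.**

**S0** Input parameters: the numbers $a_i$, a bound $R$ and a mesh $\omega$.

**S1** Draw $U$ uniformly from $[0,1)$ and define $Q(t)=\omega(\lfloor t/\omega+U\rfloor-U+\frac12)$. Put $m=1$.

**S2** If $m=N$, return $Q(\bar a)$.

**S3** Compute the truncated mean $b_m$ of Lemma 2.2 and the lack of precision $e_m=3R\sqrt{\lambda/m}$.

**S4** If $Q(b_m-e_m)=Q(b_m+e_m)$, return this value. Otherwise put $m=\min\{2m,N\}$ and go to S2.

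The function $Q$ is nondecreasing and $|Q(t)-t|\le\omega/2$. The resulting method is cumulative and uses function values only. Its sample size rises during each call of Algorithm 3 and drops to 1 at the next call.

## 4 Convergence analysis

We compare the actual run with the *full sample run*. The latter uses the same random numbers, but every call of Algorithm 3 is replaced by the value $Q(\bar a)$. It does not depend on the order of the sample.

**Lemma 4.1.** *Consider one call of Algorithm 3. There is an integer $m^*\le N$, determined by $\bar a$, $R$, $\omega$ and $U$, with the following properties.*

1. *If $|b_m-\bar a|\le e_m$ for all $m=2^j<N$, then the output is $Q(\bar a)$ and the last sample size is at most $m^*$.*
2. *The expectation of $m^*$ over $U$ is at most $1+41\sqrt{\lambda N}\,R/\omega$.*

**Proof.** Let $d$ be the distance from $\bar a$ to the nearest discontinuity of $Q$. It is uniform on $[0,\omega/2]$. Let $m^*$ be the first term of the sequence $1,2,4,\dots,N$ for which $m=N$ or $2e_m<d$.

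Under the hypothesis of part 1, each interval $[b_m-e_m,b_m+e_m]$ contains $\bar a$. A value returned in S4 therefore equals $Q(\bar a)$. If $2e_m<d$, the interval contains no discontinuity of $Q$, and the algorithm stops. This proves part 1. For part 2,
$$E\,m^*\le1+\sum_{m=2^j<N}m\,P(d\le2e_m)\le1+\frac{12R\sqrt\lambda}{\omega}\sum_{m=2^j<N}\sqrt m\le1+\frac{41R\sqrt{\lambda N}}\omega .\qquad■$$

**Lemma 4.2.** *Suppose that A2 holds. In the full sample run all answers are accurate. For each $j$, step S3 of Algorithm 2 is executed with index $j$ at most $\ell/(2^jr)$ times, apart from the first request.*

**Proof.** By Lemma 2.1, each difference $\partial_u$ has a mean error of at most $Lh/2=\tau/2$. So each coordinate of $G_J$ has an error of at most $\tau/2$. For $j<J$, a coordinate of $G_j$ has an error of at most $3\tau/2$, including the rounding. Steps S2 and S3 reset or recompute every $G_j$ whose points have changed. Therefore
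$$\|G_0+\dots+G_J-\nabla f(y_0)\|\le2J\tau\sqrt n=\theta/2 .$$
At S4 we have $\|x-y_0\|\le r$, which adds at most $Lr=\theta/2$. This is the first inequality in (2).

If $\|s\|\le r$, the error of $D(x,s)$ is at most $\theta\|s\|+L\|s\|^2/2$. If $\|s\|>r$, it is at most $(\theta+\tau/2+\theta/2)\|s\|$. Both bounds are below $2\theta\|s\|$.

Finally, $y_j$ is the point of the last update with index at least $j$. An update with index $j$ thus ends a part of the path that is longer than $2^jr$. For fixed $j$ these parts do not overlap. ■

We can now prove the general result.

**Theorem 4.1.** *Suppose that A1 and A2 hold. Consider any procedure that sees the sample only through the answers of Algorithm 2 and makes requests of total length at most $\ell$. With probability at least $1-\delta$, its requests and answers coincide with those of the full sample run, all answers are accurate, and the cost is*
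$$O\Big((n+\lambda)N+n\sqrt N\,J^2\lambda\,\frac{L\ell}\theta\Big).$$

**Proof.** All the events below are defined along the full sample run. By Lemma 4.2, this run makes at most $2n\ell/r$ calls of Algorithm 3 in step S3 of Algorithm 2, and at most $\ell/r$ calls in step S5. The total is at most $6nL\ell/\theta$.

First we check the bounds $R$. In S5, Lemma 2.1 gives
$$\operatorname{rms}(a_i)\le L\|s\|/2+\tau/2\le L\|s\| .$$
In S3 we have $\|x-y_{j+1}\|\le2^{j+1}r$, since $j$ was the largest index in S1. By A2, the vectors $d_i=\nabla f_i(x)-\nabla f_i(y_{j+1})$ satisfy $\operatorname{rms}(\|d_i\|)\le2^j\theta$. The basis is drawn after these vectors are determined. Lemmas 2.1 and 2.3 give
$$\operatorname{rms}(a_i)\le2\cdot2^j\theta\sqrt{\lambda/n}+\tau\le R,$$
except with probability $\sqrt2e^{-\lambda}$ per call.

Now condition on all random numbers of the procedure and of Algorithms 2 and 3. The full sample run is then fixed, while the order of the sample is still uniformly random. So in each of its calls the $a_i$ are fixed numbers in random order. If the bound $R$ holds, Lemma 2.2 shows that the hypothesis of Lemma 4.1(1) fails with probability at most $2(N-1)e^{-\lambda}$.

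Hence this hypothesis holds in all calls, except with probability
$$6n(L\ell/\theta)\cdot2Ne^{-\lambda}.$$
When it does, induction over the calls shows that the actual run makes the same calls and obtains the same outputs. Each call uses sample sizes of at most $m^*$.

It remains to bound the cost. A number $a_i$ requires at most four function values, so a call costs at most $12m^*$. The updates with index $J$ cost at most
$$(n+1)N\Big(1+\frac{2L\ell}{\theta\sqrt N}\Big).$$
Let $\mu_c$ be the bound of Lemma 4.1(2) for the call number $c$. In an update with index $j<J$ we have $R/\omega=12\cdot2^jJ\sqrt\lambda$. By Lemma 4.2,
$$\sum_c\mu_c\le\sum_{j<J}\frac{n\ell}{2^jr}\big(1+492\cdot2^jJ\lambda\sqrt N\big)+\frac\ell r+41\sqrt{\lambda N}\,\frac{L\ell}\theta=O\Big(n\sqrt NJ^2\lambda\frac{L\ell}\theta\Big).$$

Each call draws a new $U$, and $e^t\le1+2t$ on $[0,1]$. Therefore $\exp(\sum_c(m_c^*-2\mu_c)/N)$ is a supermartingale along the full sample run. It follows that $\sum_c m_c^*\le2\sum_c\mu_c+N\lambda$, except with probability $e^{-\lambda}$. By (3), the failure probabilities add up to at most $\delta$. ■

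**Theorem 4.2.** *Suppose that A1–A3 hold and that $K=L\Delta/\varepsilon^2\ge1$. Let $\eta,\beta,\gamma$ be fixed. With probability at least $1-\delta$, Algorithm 1 decreases $f$ in every iteration and returns a point with $\|\nabla f(x)\|\le\varepsilon$, at the cost*
$$O\big((n+\lambda)N+n\sqrt N\,K\,\lambda\ln^2(2N)\big),\qquad\lambda=O\big(\ln(2nNK/\delta)\big).$$

**Proof.** By Theorem 4.1 it suffices to study the full sample run, in which (2) holds. At termination $\|\nabla f(x_k)\|\le\varepsilon/2+\theta\le\varepsilon$. Before termination, $c_k=-p_k^Tg_k\ge\gamma\varepsilon/2$, so that $\eta(1-\eta)c_k\ge8\theta$.

By (2),
$$D(x_k,\alpha p_k)\le\alpha(-c_k+3\theta+L\alpha/2).$$
Thus every $\alpha\le\theta/L$ is accepted in S3. By induction, $\alpha_k\ge\beta\theta/L$ for all $k$.

An accepted step satisfies
$$f(x_{k+1})-f(x_k)\le-\eta\alpha_kc_k+2\theta\alpha_k\le-6\theta\alpha_k .$$
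Hence $\sum_k\alpha_k\le\Delta/(6\theta)$, and the number of iterations is finite.

The trial steps of iteration $k$ have total length at most $\alpha_{k-1}/(\beta(1-\beta))$. The length of all requests is therefore at most $\ell$, and the run is not interrupted. Since $L\ell/\theta=O(K)$, the cost bound follows from Theorem 4.1. ■

## 5 Lower bounds

The gradient method with step $1/L$ and the whole sample costs $O(nNK)$. The next theorem matches this bound for nondecreasing methods. It also matches Theorem 4.2, up to logarithms, for all methods.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $q$ and $N$ be positive integers, and suppose that*
$$K=L\Delta/\varepsilon^2\ge C^q,\qquad n\ge C\,q\,K^{1/q}\ln(nNK).$$
*Consider either*

1. *any method whose cost is at most $C^{-q}\,n(N+\sqrt NK)$, or*
2. *a nondecreasing method whose cost is at most $C^{-q}\,nNK$.*

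*Then there are a function $F$ and a distribution of $\xi$ such that, with probability at least $9/10$, every $\nabla f_i$ is $L$-Lipschitz, A3 holds with $x_0=0$, and the returned point has $\|\nabla f(x)\|>\varepsilon$.*

The hard function contains a long sequence of hidden vectors, called keys, which can only be found in order. The expensive keys have dimension proportional to $n$ and are sought in turn in one block of variables. Short keys in other blocks record the progress.

### 5.1 The construction

Fix an integer $b\ge2$. Put $M=b^q$, $\rho_j=b^{j/2}$, $n_1=\lfloor n/4\rfloor$ and $n_2=\lceil24\ln(nNK)\rceil$. The variable $x$ consists of blocks $u,y\in\mathbb R^{n_1}$ and, for each level $j=1,\dots,q$, blocks $z_{j,1},\dots,z_{j,2b}\in\mathbb R^{n_2}$. Remaining coordinates are not used.

We fix three smooth functions on $[0,\infty)$, each constant near 0.

- The function $\chi$ is nonincreasing. It equals 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$.
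- The function $\psi\ge0$ is nondecreasing. It satisfies $\psi'\ge1$ on $[1/8,1/4]$ and equals 1 on $[1/2,\infty)$.
- The function $\varphi\le0$ is nondecreasing. It satisfies $\varphi'\ge1$ on $[1/4,4]$ and equals 0 on $[5,\infty)$.

Let $P(y)=\zeta(\|y\|)\,y/\|y\|$, where $\zeta$ is smooth, $0\le\zeta'\le1$, $\zeta(t)=t$ on $[0,3]$, and $\zeta$ is constant on $[4,\infty)$. The Jacobian of $P$ has norm at most 1.

The function depends on *long keys* $v_1,\dots,v_M\in\mathbb R^{n_1}$ and on $\xi=(a_1,\dots,a_M)$, where $a_\nu\in\mathbb R^{n_1}$. It is built from *modules*. A module of level $j$ is a pair $(G,S)$ of functions, associated with $b^j$ consecutive indices $\nu$. The function $S$ takes values in $[0,1]$ and signals that the module has been completed.

The modules of level 0 are
$$G=0,\quad S=\chi(\|u-v_1\|)\qquad(\nu=1),$$
$$G=-a_\nu^TP(y),\quad S=\chi(\|y-v_\nu\|)\qquad(\nu\ge2).$$

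For $j\ge1$, divide the modules of level $j-1$ into consecutive groups of $b$. Let $(G_t,S_t)$, $t=1,\dots,b$, be one group, and put $G_t=0$, $S_t=1$ for $b<t\le2b$. Write $\rho=\rho_{j-1}$. Give the group its own *short keys* $r_1,\dots,r_{2b}\in\mathbb R^{n_2}$, each of norm $\rho$. Put
$$d_t=\|z_{j,t}-r_t\|/\rho,\qquad\chi_t=\chi(d_t),\qquad w_t=\chi_1\cdots\chi_{t-1}(1-\chi_t).$$
The module of level $j$ formed from this group is
$$G=\sum_{t=1}^{2b}w_tB_t+\kappa c^j\rho^2\sum_{t=1}^{2b}\psi(d_t),\qquad B_t=G_t+\rho^2S_t\,\varphi(d_t),\qquad S=\frac1b\sum_{t>b}\chi_t . \tag{4}$$
Here $\kappa=1+4\sup|\chi'|$, and $c$ is an absolute constant fixed in Lemma 5.1. All modules of one level use the same blocks of variables.

Finally, put
$$V_j=\tfrac12\|u\|^2-a_1^Tu+\tfrac12\|y\|^2+\sum_{l=1}^{j}\sum_{t=1}^{2b}\big(\|z_{l,t}\|-2\rho_{l-1}\big)_+^2 ,$$
and $\Phi(x,\xi)=V_q+G$, where $(G,S)$ is the only module of level $q$. The function $\Phi$ is affine in $\xi$. Its sample average is therefore $\Phi(x,\bar\xi)$, where $\bar\xi$ is the sample mean.

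For a function $H$ we write
$$|H|_\rho=\max\{\sup|H|/\rho^2,\ \sup\|\nabla H\|/\rho,\ \sup\|\nabla^2H\|\}.$$
This quantity is nonincreasing in $\rho$.

**Lemma 5.1.** *For a large enough absolute constant $c$ the following holds. If $A\ge1$ and $\|a_\nu\|\le3A$ for all $\nu\ge2$, then every module of level $j$ satisfies $|G|_{\rho_j}\le c^{j+1}A$. For $j\ge1$ it also satisfies $|B_t|_{\rho_{j-1}}\le2c^jA$.*

**Proof.** Constants in $O(\cdot)$ do not depend on $c$, $b$, $j$ or the dimension. At level 0 we have $|G|_1=O(A)$. At every level $|\rho_j^2S|_{\rho_j}=O(1)$, because the $\chi_t$ depend on different blocks. Thus the bound for $G$ at level $j-1$ gives $|B_t|_\rho\le c^jA+O(1)\le2c^jA$.

Let $|\beta_t|\le1$ be numbers and $W=\sum_t w_t\beta_t$. Consider independent trials with success probabilities $\chi_t$. Then $w_t$ is the probability that the first failure occurs at $t$. Hence $W$ is multilinear in the $\chi_t$, and
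$$\Big|\frac{\partial W}{\partial\chi_t}\Big|\le2\prod_{i<t}\chi_i,\qquad\Big|\frac{\partial^2W}{\partial\chi_s\partial\chi_t}\Big|\le2\prod_{i<t,\ i\ne s}\chi_i\quad(s<t). \tag{5}$$

The function $1-\chi_t$ is nonnegative and has a Hessian of norm $O(\rho^{-2})$. So $\|\nabla\chi_t\|^2=O((1-\chi_t)/\rho^2)$. Moreover,
$$\sum_t(1-\chi_t)\prod_{i<t}\chi_i\le1,\qquad\sum_{s<t}(1-\chi_s)(1-\chi_t)\prod_{i<t,\ i\neq s}\chi_i\le1,$$
since these are the probabilities of at least one and at least two failures. The first inequality gives $\|\nabla W\|=O(1/\rho)$. The second bounds the Frobenius norm of the off-diagonal blocks of $\nabla^2W$ by $O(\rho^{-2})$. The block diagonal part has operator norm $O(\rho^{-2})$.

Apply these estimates with $\beta_t$ proportional to the values of the $B_t$ at a given point, and then to their directional derivatives. The product rule gives $|\sum_t w_tB_t|_\rho=O(c^jA)$. The second sum in $G$ is separable, so its $|\cdot|_{\rho_j}$ is $O(c^j)$. Therefore $|G|_{\rho_j}=O(c^jA)$, which is at most $c^{j+1}A$ for large $c$. ■

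**Lemma 5.2.** *Suppose that $\|v_\nu\|\le2$ and $\|a_\nu-v_\nu\|\le1/16$ for all $\nu$. Let $(G,S)$ be a module of level $j$ and let $\mu\ge0$. If $\|\nabla(V_j+G-\mu S)(x)\|<1/16$, then $S(x)=1$.*

**Proof.** Consider level 0 and $\nu\ge2$. If $\|y\|>3$, then $S$ vanishes nearby and the gradient has norm at least $3-\|a_\nu\|>1/16$. If $\|y\|\le3$, the derivative in the unit direction of $y-v_\nu$ is at least $\|y-v_\nu\|-1/16$, since the term $-\mu S$ contributes a nonnegative amount. Hence $\|y-v_\nu\|\le1/8$ and $S=1$. The last argument, applied to $u$, also covers $\nu=1$.

Let $j\ge1$. We differentiate with respect to $z_{j,t}$ in the unit direction of $z_{j,t}-r_t$. The terms containing $\psi(d_t)$ and $\varphi(d_t)$, the term $-\mu S$ and the function $V_j$ all contribute nonnegative amounts. If $d_t>4$, then $\|z_{j,t}\|>3\rho$ and $V_j$ contributes at least $\rho$. The only other contribution comes from the weights. It vanishes unless $d_t\in[1/8,1/4]$. By (5) and Lemma 5.1 with $A=1$, its absolute value is at most $4c^j\rho\sup|\chi'|$.

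If $d_t\in[1/8,1/4]$, the term with $\psi$ contributes at least $\kappa c^j\rho$, and the derivative is at least 1. So no $d_t$ lies in this interval.

Suppose that some $d_t$ exceeds $1/4$, and take the first such $t$. Near $x$ we have $w_t=1$ and all other weights are zero. If $t\le b$, the gradient in the variables of the lower levels is that of $V_{j-1}+G_t-\mu'S_t$, where $\mu'=-\rho^2\varphi(d_t)\ge0$. By induction, $S_t(x)=1$. If $t>b$, this holds by definition.

The derivative in the direction of $z_{j,t}-r_t$ is now at least $\rho\ge1$. It comes from $\varphi$ if $d_t\le4$ and from $V_j$ otherwise. This is a contradiction. Hence all $d_t<1/8$ and $S(x)=1$. ■

We give each key a *label*. The label of $v_\nu$ is $\nu$. In (4), the label of $r_t$ is the last index associated with $(G_t,S_t)$ if $t\le b$, and it equals the label of $r_b$ if $t>b$. There are at most $5M$ keys.

A point $x$ *hits* $v_\nu$ if $\|y-v_\nu\|\le1/4$, with $u$ in place of $y$ for $\nu=1$. It hits $r_t$ if $d_t\le1/2$. Let $\Phi^\nu$ be obtained from $\Phi$ by replacing $\chi$ by 0 and $\psi$ by 1 at every key with label at least $\nu$.

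**Lemma 5.3.** *If $x$ hits no key with label at least $\nu$, then $\Phi=\Phi^\nu$ near $x$. Moreover, $\Phi^\nu$ is determined by the keys with labels below $\nu$, by $a_1,\dots,a_{\nu-1}$ and by $a_\nu$. The vector $a_\nu$ enters only through $a_\nu^TP(y)$, or through $a_1^Tu$ if $\nu=1$.*

**Proof.** The first claim follows from the definitions of $\chi$ and $\psi$. After the replacement, $S=0$ in every module whose last index is at least $\nu$.

Consider a module (4) associated with $\nu$, and let its part $(G_t,S_t)$ be the one associated with $\nu$. Then $S_t=0$ and $\chi_t=0$. So $B_t=G_t$, the weight $w_t$ does not involve $r_t$, and all later weights vanish. The earlier parts involve only labels and indices below $\nu$. The claim follows by descending from level $q$ to level 0. ■

### 5.2 Proof of Theorem 5.1

*The instance.* Draw all keys independently, the short ones uniformly on their spheres and the long ones from $\mathcal N(0,I/n_1)$. Given the keys, let
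$$a_\nu=v_\nu+\sigma_\nu g_\nu,$$
where the $g_\nu$ are independent $\mathcal N(0,I/n_1)$ vectors. Put $\sigma_1=\sqrt N/32$ and $\sigma_\nu=\sigma$ for $\nu\ge2$. We use two versions, $\sigma=\sigma_1$ and $\sigma=0$. Write $a_{\nu,i}$ for the components of $\xi_i$.

Put $\Lambda=2c^{q+1}(1+\sigma)$, and let $b$ be the largest integer with
$$b^q\le \frac{K}{3072\,\Lambda c^{q+1}} . \tag{6}$$
For $\sigma=0$ we have $b\ge2$ if $C$ is large. The version $\sigma=\sigma_1$ is used only when $b\ge2$. The assumption on $n$ ensures that all blocks fit into $\mathbb R^n$ and that $n_2\le n_1$. Define
$$F(x,\xi)=\frac{L\varrho^2}{\Lambda}\,\Phi(x/\varrho,\xi),\qquad\varrho=\frac{32\Lambda\varepsilon}L .$$

An $\mathcal N(0,I/n_1)$ vector has norm above 2 with probability at most $e^{-n_1/2}$. So with probability at least $19/20$, for all $\nu$ and $i$,
$$\|v_\nu\|\le2,\qquad\|a_{\nu,i}-v_\nu\|\le2\sigma_\nu,\qquad\|\bar a_\nu-v_\nu\|\le1/16 .$$

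On this event, Lemma 5.1 with $A=1+\sigma$ shows that each $\nabla\Phi(\cdot,\xi_i)$ is $\Lambda$-Lipschitz. Hence each $\nabla f_i$ is $L$-Lipschitz. The same lemma with $A=1$ gives
$$\Phi(0,\bar\xi)-\inf\Phi(\cdot,\bar\xi)\le3c^{q+1}M,$$
so A3 follows from (6). Finally, $\|\nabla f(x)\|\le\varepsilon$ implies $\|\nabla\Phi(x/\varrho,\bar\xi)\|\le1/32$. By Lemma 5.2, the point $x/\varrho$ then hits a key with label $M$.

It remains to show that the returned point is unlikely to hit such a key. We omit the scaling from now on.

*A simulated run.* Divide the run into periods, and in period $\nu$ answer all evaluations with $\Phi^\nu$. By Lemma 5.3, a value for the index $i$ reveals at most one linear functional of $a_{\nu,i}$, and a gradient reveals at most all $n_1$ coordinates. We disclose these functionals to the method.

Let $\Pi_i$ be the orthogonal projection onto the directions in which $a_{\nu,i}$ has been measured. If $\sigma_\nu>0$, the period ends with the evaluation that makes
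$$\sum_i\operatorname{rank}\Pi_i>\sigma_\nu^2n_1/2 .$$
If $\sigma_\nu=0$, all $a_{\nu,i}$ equal $v_\nu$. The period then ends with the evaluation after which the measured directions span more than $n_1/2$ dimensions.

Consider a point chosen in period $\nu$, either for an evaluation or as the output. Condition on the random numbers of the method, on everything with label or index below $\nu$, and on the functionals disclosed so far. The point is then fixed. All keys with label at least $\nu$, other than $v_\nu$, still have their original laws. The key $v_\nu$ is Gaussian.

If $\sigma_\nu>0$, the inverse covariance of $v_\nu$ is $n_1(I+\sigma_\nu^{-2}\sum_i\Pi_i)$. The matrix $\sigma_\nu^{-2}\sum_i\Pi_i$ has trace at most $n_1/2$, so at most $n_1/2$ of its eigenvalues exceed 1. If $\sigma_\nu=0$, the covariance is $1/n_1$ times the projection onto the unmeasured directions. In both cases the covariance has at least $n_1/2$ eigenvalues that are at least $1/(2n_1)$.

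A ball has the largest Gaussian measure when it is centered at the mean. So the point hits a given long key with label at least $\nu$ with probability at most
$$P\big(X\le n_1/8\big)\le e^{-n_1/8},$$
where $X$ is chi-square distributed with $\lceil n_1/2\rceil$ degrees of freedom. To hit a short key, a block must make an angle of at most $\pi/6$ with it. This has probability at most $e^{-3n_2/8}$.

There are at most $2nNK$ points and $5K$ keys. By the choice of $n_2$, with probability at least $19/20$ no point chosen in any period $\nu$ hits a key with label at least $\nu$. By Lemma 5.3, the simulated run is then the true run. If fewer than $M$ periods have been completed, the returned point hits no key with label $M$.

*The cost of a period.* A period with $\sigma_\nu=\sigma_1$ costs more than $\sigma_1^2n_1/2=Nn_1/2048$, because a gradient costs $n\ge n_1$.

For part 1, suppose first that (6) gives $b\ge2$ for $\sigma=\sigma_1$, and use this version. Completing $M$ periods costs more than $MNn_1/2048$. By the choice of $b$,
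$$M\ge\max\{2,\ C_1^{-q}K/\sqrt N\}$$
for an absolute constant $C_1$. This cost exceeds $C^{-q}n(N+\sqrt NK)$ if $C$ is large.

Otherwise $K\le C_2^q\sqrt N$ for an absolute constant $C_2$. We then use $\sigma=0$. For large $C$, the budget does not cover even the first period.

For part 2 we use $\sigma=0$, so that $M\ge C_1^{-q}K$. Each $\Pi_i$ has rank at most $n_1$. To complete the first period, the method must therefore reach a sample size $m>\sigma_1^2/2=N/2048$, and it can never go below that size again. Each later period requires a gradient evaluation or more than $n_1/2$ value evaluations, all with such a sample size. Thus every period costs more than $Nn_1/4096$. For large $C$, completing $M$ periods costs more than $C^{-q}nNK$.

In all cases fewer than $M$ periods are completed. The conclusion of the theorem holds with probability at least $9/10$ over the keys, the sample and the method. Hence it holds with that probability for some fixed choice of the keys. For this choice the $\xi_i$ are independent and identically distributed. ■
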